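\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\bL}{\mathbf L}
\newcommand{\1}{\mathbf 1}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\oo}{\omega^{\mathrm{oracle}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{\bf Error Rates and a Tuning Threshold for\\ Harmonic Synthetic Control in Gaussian Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Harmonic synthetic control (HSC) limits spurious donor matching by filtering the pre-treatment residual. A parameter $\rho$ moves the filter between $q$th differences and levels. Liu and Xu (2026) bound the weight-estimation error of HSC by a deterministic envelope. We replace the envelope with a finite-sample expansion, for panels made of a low-rank signal and independent Gaussian idiosyncratic paths with comparable temporal covariances. The expansion holds simultaneously over any finite tuning grid. We then consider $I(1)$ factors and idiosyncratic components, diffuse balancing weights, a stable linear forecaster, and a fixed ridge and horizon. With $T_0$ pre-treatment periods, $N_0\asymp T_0^\nu$ donors ($\nu>0$) and $1-\rho\asymp T_0^{-2q\theta}$ ($0\le\theta<1$), we prove upper and lower bounds showing that the worst-case weight-estimation error has order $T_0^{(\theta-\nu)/2}+T_0^{(3\theta-1)/4}$, up to logarithms. It vanishes if $\theta<\min\{\nu,1/3\}$ and can diverge if $\theta>\min\{\nu,1/3\}$. In all these designs the earlier envelope grows at least as fast as $\sqrt{N_0}$.
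\end{abstract}

\section{Introduction}

Synthetic control methods predict a treated unit's untreated outcome by a convex combination of donors fitted before treatment (Abadie, Diamond and Hainmueller, 2010). If each unit has its own stochastic trend, the fit may rest on chance comovement, and a longer sample need not help (Phillips, 1986; Shi, Xi and Xie, 2025). Liu and Xu (2026) respond with harmonic synthetic control (HSC). It fits the weights to a filtered residual and forecasts the smooth part that the filter removes. A parameter $\rho\in[0,1]$ connects matching in $q$th differences, $q\in\{1,2\}$, to matching in levels.

Their main theoretical result, Proposition~4, bounds the prediction error caused by estimating the weights. The bound holds for every data set. However, it charges the full size of the filtered idiosyncratic residual, which stays away from zero, and multiplies this by a factor that grows with the donor pool. It therefore leaves open whether the error vanishes, and how close $\rho$ may come to one before it stops doing so.

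This paper answers both questions for Gaussian panels. We assume a low-rank signal and idiosyncratic paths that are independent across units. Their temporal covariances may differ and may be arbitrarily persistent, provided that they are within a constant factor of one another. Theorem~\ref{thm:main} writes the error as an exactly Gaussian term plus a remainder. In the remainder, the spurious matching channel is multiplied by
\[
\min\{(N_0/n_\rho)^{1/2},\;n_\rho^{-1/4}\},
\]
where $N_0$ is the number of donors and $n_\rho$ is an effective number of periods. Theorem~\ref{thm:lower} shows that this factor is attained, up to logarithms, in the two-way fixed effects model with identically distributed units, under growth and regularity conditions.

Theorem~\ref{thm:phase} specializes to $I(1)$ factors and idiosyncratic components, with diffuse balancing weights, a stable forecaster, and a fixed ridge and horizon. Let $\ell=(1-\rho)^{-1/(2q)}$ be the bandwidth of the smoother. Suppose that $N_0$ grows as a power of the pre-treatment length $T_0$, and $\ell$ as a power less than one. Up to logarithms, the worst-case weight-estimation error is then
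\[
(\ell/N_0)^{1/2}+(\ell^3/T_0)^{1/4}.
\]
The critical bandwidth is thus $\min\{N_0,T_0^{1/3}\}$. For fixed $\rho<1$ and $N_0\asymp\sqrt{T_0}$, the error is $O_p(T_0^{-1/4}\log T_0)$, while the earlier envelope is at least of order $T_0^{1/4}$.

The main difficulty is that the donors' forecast residuals contain the same shocks as the data used to fit the weights. Bounding their weighted sum by a supremum over plausible weights gives nothing that vanishes once $N_0\gtrsim\sqrt{n_\rho}$. We instead tilt each forecast residual slightly, so that a larger value makes the donor less attractive to the HSC criterion. Monotonicity of convex programs then lets us replace the fitted weights with weights that are independent of the tilted residuals.

The closest earlier analysis is Hirshberg (2021), which is related to that of Arkhangelsky et al.\ (2021). Hirshberg compares constrained least squares weights with the minimizer of the expected criterion and obtains square-root and fourth-root rates for them. We adopt that comparison. Part (i) of Theorem~\ref{thm:main} is a variant of his weight bound, and fourth-root rates on the simplex go back to convex aggregation (Tsybakov, 2003). His treatment of the counterfactual assumes identically distributed donors whose noise covariance has comparable largest and average eigenvalues. This fails for random walks, and also for filtered random walks as $\rho\to1$. Ferman and Pinto (2021) identify the attenuation bias of synthetic control with few donors, and Ferman (2021) shows that diffuse weights remove it under mixing noise. In the nonstationary literature, Masini and Medeiros (2021) rely on cointegration, and Shi, Xi and Xie (2025) filter first and keep the donor pool fixed. Our contributions are the bound on the forecast residuals, the lower bounds, and the threshold. Absorbing dependence by a small monotone perturbation is similar in spirit to sprinkling (see Muirhead, 2023), although we use no result from that literature.

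Section~\ref{sec:setup} recalls the estimator and its envelope. Section~\ref{sec:expansion} gives the expansion and the lower bound. Section~\ref{sec:trends} treats stochastic trends and tuning, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Harmonic Synthetic Control and Its Error Envelope}\label{sec:setup}

\subsection{Setup and notation}

Unit $1$ is treated after period $T_0\ge8$. Units $j=2,\dots,N_0+1$ are donors, with $N_0\ge2$. The untreated path of unit $i$ is $Y_i=L_i+\cR_i\in\mathbb R^{T_0+T_\post}$, where $L_i$ is the signal and $\cR_i$ is idiosyncratic. The matrices $X$, $L_0$ and $\cR_0$ have the donors' $Y_j$, $L_j$ and $\cR_j$ as columns. The subscript ``pre'' selects the first $T_0$ periods. We write $\Delta$ for the simplex in $\mathbb R^{N_0}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_B^2=x'Bx$.

For $q\in\{1,2\}$, let $D_q$ take $q$th differences and let $K_q=D_q'D_q\in\mathbb R^{T_0\times T_0}$. Let $P_\perp$ project onto the range of $K_q$. The HSC metric and smoother are
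\[
W_\rho=w_\rho(K_q),\qquad S_\rho=I-\rho W_\rho,\qquad w_\rho(\mu)=\frac{\mu}{1-\rho+\rho\mu},\quad w_\rho(0)=0.
\]
Thus $W_0=K_q$ and $W_1=P_\perp$. Since $\|K_q\|\le16$, we have $W_\rho\preceq16P_\perp$. Given a ridge parameter $\zeta>0$, the HSC weights $\hat\omega$ minimize
\begin{equation}\label{eq:crit}
T_0^{-1}\|Y_{1,\pre}-X_\pre\omega\|_{W_\rho}^2+\zeta^2\|\omega\|^2
\end{equation}
over $\Delta$. The oracle weights $\oo$ minimize the same criterion with $L$ in place of $Y$ and $P_\perp$ in place of $W_\rho$.

Let $G$ be a linear forecaster that continues polynomials of degree less than $q$ exactly. Fix a horizon $h\le T_\post$. The \emph{forecast residual} of a path $x$ is
\[
c_\rho(x)=x_{T_0+h}-(GS_\rho x_\pre)_h .
\]
It vanishes on constant paths. Applied to each column of $X$, it gives a vector $c_\rho(X)\in\mathbb R^{N_0}$. The prediction error of HSC at horizon $h$ is $c_\rho(Y_1)-c_\rho(X)'\hat\omega$. Its weight-estimation part is
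\[
A(\rho)=c_\rho(X)'(\oo-\hat\omega).
\]
This is coordinate $h$ of what Liu and Xu call Term~A.

\subsection{The existing envelope}

Put $Q_\rho=T_0^{-1}X_\pre'W_\rho X_\pre+\zeta^2I$, $e^L=L_{1,\pre}-L_{0,\pre}\oo$ and $e^\cR=\cR_{1,\pre}-\cR_{0,\pre}\oo$. Proposition~4 of Liu and Xu (2026) bounds the Euclidean norm of Term~A, and hence $|A(\rho)|$, by
\begin{equation}\label{eq:old}
\cP_\rho\,(A_1+A_2+A_3).
\end{equation}
The three channels are metric distortion, interaction and spurious matching:
\[
A_1=\frac{\|L_{0,\pre}'(W_\rho-P_\perp)e^L\|_{Q_\rho^{-1}}}{T_0},\qquad
A_2=\frac{\|\cR_{0,\pre}'W_\rho e^L\|_{Q_\rho^{-1}}}{T_0},\qquad
A_3=\frac{\|e^\cR\|_{W_\rho}}{\sqrt{T_0}}.
\]
The multiplier $\cP_\rho$ is an operator norm over all horizons. It is at least $\|c_\rho(X)\|_{Q_\rho^{-1}}$, with equality if $T_\post=1$.

Without a sampling model, \eqref{eq:old} cannot be reduced by any constant factor. To see this, take $L=0$, $T_\post=1$, and $W_\rho^{1/2}X_\pre$ of full column rank. Let $Y_{1,\pre}=X_\pre\omega^\circ$ for a nonuniform $\omega^\circ\in\Delta$, and put $d=\oo-\omega^\circ$. Choose the donors' post-treatment outcomes so that $c_\rho(X)=T_0^{-1}X_\pre'W_\rho X_\pre d$. As $\zeta\downarrow0$, both $A(\rho)$ and \eqref{eq:old} converge to $T_0^{-1}\|X_\pre d\|_{W_\rho}^2>0$.

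\section{Prediction-Error Expansion}\label{sec:expansion}

\subsection{Outcome model and population benchmark}

\begin{assumption}[Gaussian panel]\label{as:gauss}
The signal $L$ is nonrandom, and $L_{0,\pre}$ has rank at most $r_L$, where $r_L\ge1$. The paths $\cR_i\sim N(0,\Omega_i)$ are independent. There are $\kappa\in(0,1]$ and a matrix $\Omega$ such that $\kappa\Omega\preceq\Omega_i\preceq\Omega$ for every unit $i$.
\end{assumption}

The reference covariance $\Omega$ may describe stationary, integrated or long-memory noise. The treated signal need not lie in the donors' convex hull. Random factors are handled by conditioning. After conditioning on their common components, all the Monte Carlo designs of Liu and Xu satisfy the assumption.

Let $\Sigma_\rho=T_0^{-1}W_\rho^{1/2}\Omega_\pre W_\rho^{1/2}$, which we assume is nonzero. We summarize the noise by
\[
\sigma_\rho^2=\tr\Sigma_\rho,\qquad
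n_\rho=\frac{\tr\Sigma_\rho}{\|\Sigma_\rho\|},\qquad
\chi_\rho=\frac{\|\Sigma_\rho\|\tr\Sigma_\rho}{\tr\Sigma_\rho^2},\qquad
s_\rho^2=\Var c_\rho(x)\ \text{ for }x\sim N(0,\Omega).
\]
Here $\sigma_\rho$ is the size of the filtered noise and $s_\rho$ is the size of its forecast residual. The number $n_\rho\in[1,T_0]$ counts effective periods, and $\chi_\rho\ge1$ measures how uneven the spectrum is. For white noise and $\rho=1$, they equal $T_0-q$ and $1$.

Let $\omega^*$ minimize the expectation of \eqref{eq:crit} over $\Delta$, and let $\bar Q_\rho=\mathbb E Q_\rho$. The signal mismatch at $\omega^*$ is $e^{L*}=L_{1,\pre}-L_{0,\pre}\omega^*$, with size $e_\rho=T_0^{-1/2}\|e^{L*}\|_{W_\rho}$. The new channels are
\begin{align*}
\bar A_1&=\|\oo-\omega^*\|_{\bar Q_\rho},\\
\bar A_2&=\frac{\sqrt{n_\rho}}{\sigma_\rho s_\rho}\max_j\Bigl|\Cov\bigl(c_\rho(\cR_j),\,T_0^{-1}\cR_{j,\pre}'W_\rho e^{L*}\bigr)\Bigr|,\\
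\bar A_3&=(\sigma_\rho+e_\rho)\,\psi_\rho,\qquad\text{where }\psi_\rho=\min\{(N_0/n_\rho)^{1/2},\,n_\rho^{-1/4}\}.
\end{align*}
We set $\bar A_2=0$ if $s_\rho=0$. The new multiplier is
\[
\bar\cP_\rho=\cP^L_\rho+\sqrt{\chi_\rho}\,\frac{s_\rho}{\sigma_\rho},\qquad
\cP_\rho^L=\sup\bigl\{|c_\rho(L_0)'x|:\ \1'x=0,\ \|x\|_{\bar Q_\rho}\le1\bigr\}.
\]
All of these quantities are nonrandom. Finally, define
\[
A^*(\rho)=c_\rho(X)'(\oo-\omega^*).
\]
This variable is Gaussian, with mean $c_\rho(L_0)'(\oo-\omega^*)$ and variance at most $s_\rho^2\|\oo-\omega^*\|^2$.

\subsection{Weight-estimation error: expansion and envelope}

A \emph{configuration} is a choice of $(\rho,q,\zeta,G,h)$, with any $\rho\in[0,1]$.

\begin{theorem}[Weight-estimation error expansion]\label{thm:main}
Suppose that Assumption~\ref{as:gauss} holds. Let $\cM$ be a finite set of configurations, let $p\in(0,1)$, and put $u=r_L\log(N_0T_0|\cM|/p)$. There is a constant $M$, depending only on $\kappa$, such that with probability at least $1-p$ every configuration in $\cM$ satisfies
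\begin{align*}
\text{(i)}\quad&\|\hat\omega-\omega^*\|_{\bar Q_\rho}\le M\sqrt u\,\bar A_3,\\
\text{(ii)}\quad&|A(\rho)-A^*(\rho)|\le M\sqrt u\,\bar\cP_\rho\bigl(\bar A_2+\sqrt u\,\bar A_3\bigr),\\
\text{(iii)}\quad&|A(\rho)|\le M\sqrt u\,\bar\cP_\rho\bigl(\bar A_1+\bar A_2+\sqrt u\,\bar A_3\bigr).
\end{align*}
Moreover, $\bar A_2\le e_\rho$ and
\begin{equation}\label{eq:A1}
\bar A_1\le T_0^{-1}\|L_{0,\pre}'(W_\rho-P_\perp)e^L\|_{\bar Q_\rho^{-1}}+\sigma_\rho\|\oo\|.
\end{equation}
\end{theorem}

Part (iii) has the form of \eqref{eq:old}, and we compare the ingredients in turn.

The \emph{distortion} $\bar A_1$ is the gap that would remain if the criterion were replaced by its expectation. In \eqref{eq:A1}, the first term is the population version of $A_1$. The second is attenuation, which is small when the oracle weights are diffuse.

The \emph{interaction} $\bar A_2$ involves only the part of the signal mismatch that is correlated with a donor's forecast residual. It is zero when $\omega^*$ matches the signal.

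The \emph{spurious matching} channel gains the most. The old term $A_3$ is typically of order $\sigma_\rho$. The new term carries the factor $\psi_\rho$, which tends to zero as $n_\rho$ grows, whatever the number of donors.

The \emph{multiplier} contains the forecast residual of one donor's noise. The old multiplier contains the norm of a vector of $N_0$ such residuals, which can cost a factor $\sqrt{N_0}$.

The theorem holds on a single event for all of $\cM$. It therefore covers the grid point selected by cross-validation or by any other rule. A data-driven ridge or forecasting coefficient is covered once it is rounded to a fixed grid. Including every horizon in $\cM$ and summing squares bounds the Euclidean norm of Term~A.

\subsection{A matching lower bound}

In the two-way fixed effects model with identically distributed noise, $A^*$, $\bar A_1$, $\bar A_2$, $e_\rho$ and $\cP^L_\rho$ are all zero. Theorem~\ref{thm:main} then gives $|A(\rho)|\lesssim u\sqrt{\chi_\rho}\,s_\rho\psi_\rho$. The next result shows that only logarithms can be gained.

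\begin{theorem}[Spurious matching lower bound]\label{thm:lower}
Suppose that Assumption~\ref{as:gauss} holds with $L_{it}=\alpha_i+\delta_t$ and $\Omega_i=\Omega$. Consider a sequence of designs and configurations with $s_\rho>0$, $\chi_\rho=O(1)$, $\zeta=O(\sigma_\rho)$, $N_0\to\infty$ and $n_\rho/\log^{10}N_0\to\infty$. Put
\[
\underline\psi_\rho=\min\{(N_0/n_\rho)^{1/2},\,(n_\rho\log N_0)^{-1/4}\}.
\]
Then $s_\rho\underline\psi_\rho/|A(\rho)|=O_p(1)$.
\end{theorem}

\section{Stochastic Trends and Tuning}\label{sec:trends}

\subsection{Spectral orders under integrated noise}

\begin{assumption}[Integrated noise and a stable forecaster]\label{as:int}
The paths $\cR_i$ are independent. Each $D_1\cR_i$ is centered Gaussian, and its covariance matrix has eigenvalues in $[\kappa,1]$. The forecaster satisfies $|(Gx)_h-x_{T_0}|\le\Gamma\|D_1x\|$ for all $x\in\mathbb R^{T_0}$.
\end{assumption}

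The upper bound of one only fixes the units of measurement. The noise condition allows each unit its own invertible ARIMA dynamics with one unit root, plus short-run noise. The constant, linear and ARIMA$(1,1,0)$ forecasters of Liu and Xu satisfy the second condition with $\Gamma=3h$, for any autoregressive coefficient in $[-1,1]$.

Subtracting $\cR_{i1}$ from each path changes neither the weights nor the forecast residuals. After this step, the noise satisfies Assumption~\ref{as:gauss} with $\Omega$ the covariance of a standard random walk. Define the bandwidth
\[
\ell_\rho=\min\{T_0,\ (1-\rho)^{-1/(2q)}\}.
\]

\begin{proposition}[Spectral orders]\label{prop:orders}
Under Assumption~\ref{as:int}, for $q\in\{1,2\}$ and all $\rho\in[0,1]$,
\[
\sigma_\rho^2\asymp\ell_\rho,\qquad s_\rho^2\asymp\ell_\rho,\qquad n_\rho\asymp T_0/\ell_\rho,\qquad\chi_\rho\asymp1 .
\]
The constants depend only on $h$ and $\Gamma$.
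\end{proposition}

Thus $\bar\cP_\rho\asymp1+\cP_\rho^L$. Raising $\rho$ enlarges the forecast residuals and also reduces the effective number of periods.

\subsection{The worst-case rate}

A \emph{balanced factor design} is a sequence of panels that satisfy Assumption~\ref{as:int} and have
\[
L_{it}=\alpha_i+\delta_t+\Lambda_i'F_t .
\]
The number of factors is fixed. The factor paths are independent of each other and of the noise, and their increments satisfy the condition imposed on $D_1\cR_i$. The fixed effects and loadings are nonrandom, and there are weights $\omega^\dagger\in\Delta$ with
\[
\Lambda_1=\sum_j\omega_j^\dagger\Lambda_j,\qquad\|\omega^\dagger\|^2=O(1/N_0).
\]
The loadings are otherwise arbitrary, so the factors may be strong or weak.

\begin{theorem}[Rate and threshold]\label{thm:phase}
Fix $q,h,\Gamma,\zeta,\kappa$, and fix $\nu>0$ and $0\le\theta<1$. Let $T_0\to\infty$ with $N_0\asymp T_0^\nu$ and $1-\rho\asymp T_0^{-2q\theta}$, and put
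\[
U=T_0^{(\theta-\nu)/2}+T_0^{(3\theta-1)/4}.
\]
\begin{enumerate}
\item[(i)] In every balanced factor design, $A(\rho)=O_p(U\log T_0)$. The full prediction error equals $c_\rho(\cR_1)+O_p(U\log T_0)$.
\item[(ii)] For each such sequence of configurations, some balanced factor design has $U/|A(\rho)|=O_p(\log^{1/4}T_0)$.
\item[(iii)] In every balanced factor design, the envelope \eqref{eq:old} exceeds $m\sqrt{N_0}$ with probability tending to one, for a constant $m>0$.
\end{enumerate}
\end{theorem}

\subsection{Implications for tuning}

The weight-estimation error vanishes in every balanced factor design if $\theta<\min\{\nu,1/3\}$. It diverges in some such design if $\theta>\min\{\nu,1/3\}$. When $\nu\ge1/3$, the critical value of the smoothing parameter $\rho/(1-\rho)$ is $T_0^{2/3}$ for $q=1$ and $T_0^{4/3}$ for $q=2$.

The two terms in $U$ have different sources. The first is attenuation, which more donors reduce. The second is spurious matching, which they do not. Enlarging the pool beyond order $\sqrt{n_\rho}$ therefore leaves the worst-case exponent unchanged.

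The threshold concerns the absolute size of the error. The treated unit's own forecast residual $c_\rho(\cR_1)$ is Gaussian with standard deviation of order $T_0^{\theta/2}$, and this dominates $U\log T_0$ for every $\theta<1$. So, in the setting of Theorem~\ref{thm:phase}, the full prediction error divided by that standard deviation converges to $N(0,1)$. To first order, HSC predicts as well as applying the same smoother and forecaster with the treated signal known. This agrees with the simulations of Liu and Xu, in which forecasting error exceeds weight-estimation error.

\section{Conclusion}\label{sec:conclusion}

For Gaussian panels with a low-rank signal and independent, comparable noise, the envelope for HSC can be replaced by an expansion with an explicit remainder. In balanced factor designs, this gives the worst-case exponent of the weight-estimation error and the bandwidth at which it changes sign.

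The result has limits. Unlike \eqref{eq:old}, it needs a sampling model, and the proof of Theorem~\ref{thm:main}(ii) uses Gaussianity in an essential way. The upper and lower bounds differ by logarithms, so we do not settle the boundary $\theta=\min\{\nu,1/3\}$. Theorem~\ref{thm:main} covers $\rho=1$, but the lower bounds do not cover that endpoint under integrated noise. Finally, we bound the error at whichever grid point cross-validation selects, without showing that it selects the best one.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abadie, A., A. Diamond and J. Hainmueller (2010). Synthetic control methods for comparative case studies. \emph{Journal of the American Statistical Association} 105, 493--505.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society} 6, 170--176.

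Arkhangelsky, D., S. Athey, D. A. Hirshberg, G. W. Imbens and S. Wager (2021). Synthetic difference-in-differences. \emph{American Economic Review} 111, 4088--4118.

Ferman, B. (2021). On the properties of the synthetic control estimator with many periods and many controls. \emph{Journal of the American Statistical Association} 116, 1764--1772.

Ferman, B. and C. Pinto (2021). Synthetic controls with imperfect pretreatment fit. \emph{Quantitative Economics} 12, 1197--1221.

Hirshberg, D. A. (2021). Least squares with error in variables. arXiv:2104.08931.

Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics} 28, 1302--1338.

Liu, Z. and Y. Xu (2026). The harmonic synthetic control method. arXiv:2605.20359.

Loh, P.-L. and M. J. Wainwright (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Annals of Statistics} 40, 1637--1664.

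Masini, R. and M. C. Medeiros (2021). Counterfactual analysis with artificial controls: inference, high dimensions, and nonstationarity. \emph{Journal of the American Statistical Association} 116, 1773--1788.

Muirhead, S. (2023). A sprinkled decoupling inequality for Gaussian processes and applications. arXiv:2302.06309.

Phillips, P. C. B. (1986). Understanding spurious regressions in econometrics. \emph{Journal of Econometrics} 33, 311--340.

Shi, Z., J. Xi and H. Xie (2025). A synthetic business cycle approach to counterfactual analysis with nonstationary macroeconomic data. arXiv:2505.22388.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}, 303--313. Springer.
\par}

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:expansion}}

\subsubsection{Normalization and two Gaussian inequalities}

Fix a configuration, drop the subscript $\rho$, and write $N=N_0$. Multiply every pre-treatment path by $W^{1/2}/(\sigma\sqrt{T_0})$. This turns $\cR_{i,\pre}$ into $z_i\sim N(0,\Sigma_i)$, $L_{0,\pre}$ into a matrix $\bL$, and $e^{L*}$ into a vector $e^*$. Let $Z$ have columns $z_j$. In this subsection, $\Sigma$, $\bar Q$ and $\zeta^2$ are divided by $\sigma^2$. Then
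\[
\kappa\Sigma\preceq\Sigma_i\preceq\Sigma,\qquad\tr\Sigma=1,\qquad\|\Sigma\|=\frac1n,\qquad\tr\Sigma^2=\frac1{\chi n},
\]
and $\bar Q=\bL'\bL+V+\zeta^2I$, where $V=\diag(\tr\Sigma_j)$ satisfies $\kappa I\preceq V\preceq I$. The weights $\hat\omega$ minimize
\begin{equation}\label{eq:norm}
\|y-(\bL+Z)\omega\|^2+\zeta^2\|\omega\|^2,\qquad y=\bL\omega^*+e^*+z_1 .
\end{equation}
Put $\hat d=\hat\omega-\omega^*$ and $e=\|e^*\|=e_\rho/\sigma$.

If $s>0$, let $c_j=c_\rho(\cR_j)/s$ and $a_j=\Cov(z_j,c_j)$. Then $\Var c_j\in[\kappa,1]$, and Cauchy--Schwarz gives $\|a_j\|\le n^{-1/2}$. Hence
\begin{equation}\label{eq:eta}
\eta:=\bar A_2/\sigma=\sqrt n\max_j|a_j'e^*|\le e .
\end{equation}

We use two published inequalities for $z\sim N(0,B)$. By Laurent and Massart (2000, Lemma~1), for $t>0$ each of
\begin{equation}\label{eq:LM}
\|z\|^2\le\tr B+2\sqrt{t\tr B^2}+2t\|B\|,\qquad\|z\|^2\ge\tr B-2\sqrt{t\tr B^2}
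\end{equation}
fails with probability at most $e^{-t}$. By Anderson (1955), $\Pr(z+x\in C)\le\Pr(z\in C)$ for every $x$ and every symmetric convex set $C$.

An event is called \emph{likely} if its failure probability can be made smaller than any prescribed power of $e^{-u}$ by a choice of constants depending only on that power and on $\kappa$. The intersection of $e^{O(u)}$ likely events is likely. Until the proof of Theorem~\ref{thm:lower}, constants in $\lesssim$ are of this kind.

\subsubsection{Localization of the weights}

The first lemma follows the approach of Hirshberg (2021). It allows a slightly altered design, which we need later. It holds for any $u\ge\max\{r_L,\log N\}$.

\begin{lemma}[Localization]\label{lem:loc}
Suppose that, given $z_1$, the columns of $Z^0$ are independent with $z_j^0\sim N(0,\Sigma_j^0)$, $\Sigma_j^0\preceq\Sigma_j$ and $\tr\Sigma_j^0\ge\tr\Sigma_j-1/n$. Let $\omega^0$ minimize \eqref{eq:norm} over $\Delta$ with $Z^0$ in place of $Z$. For a constant $M_1\ge1$, it is likely that
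\[
\|\omega^0-\omega^*\|_{\bar Q}\le\bar d:=M_1\sqrt u\,(1+e)\psi .
\]
\end{lemma}

\begin{proof}
Write $Z$ for $Z^0$, and put $d=\omega^0-\omega^*$ and $H=Z'Z-V$. Let $P$ project onto the range of $\bL$.

\emph{Step 1: concentration.} By \eqref{eq:LM} and Gaussian tail bounds given $z_1$, it is likely that
\begin{equation}\label{eq:conc}
\max_i\|Pz_i\|\lesssim\sqrt{u/n},\qquad\max_j|z_j'(e^*+z_1)|\lesssim(1+e)\sqrt{u/n}+u/n .
\end{equation}
For a fixed unit vector $x$, the covariance of $Zx$ has norm at most $1/n$, and its trace is at most one and within $1/n$ of $x'Vx$. So $|x'Hx|\le1/n+2\sqrt{t/n}+2t/n$, except with probability $2e^{-t}$. Take $t\asymp ku$ for an integer $k\ge1$. Apply the bound to $1/4$-nets of the unit spheres on all supports of size $\min\{2k,N\}$, which contain at most $(9N)^{2k}$ points in total. It is then likely that every principal submatrix of $H$ of order at most $2k$ has norm $\lesssim\sqrt{ku/n}+ku/n$. The case $k=1$ gives
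\begin{equation}\label{eq:entry}
\max_{j,l}|H_{jl}|\lesssim\sqrt{u/n}+u/n .
\end{equation}

\emph{Step 2: curvature.} We claim that, for a constant $M_0$, it is likely that
\begin{equation}\label{eq:curv}
\|Zx\|^2\ge\tfrac34x'Vx-4M_0u/n\qquad\text{whenever }\|x\|_1\le2 .
\end{equation}
The argument is a standard one (see Loh and Wainwright, 2012). If $n\le M_0u$, the right side is negative. Otherwise take $k=\lfloor n/(M_0u)\rfloor$, with $M_0$ so large that the submatrix norms in Step~1 are at most $\kappa/8$. Sort the coordinates of $x$ by size and split them into blocks of $k$. The Euclidean norms of the blocks sum to at most $\|x\|+\|x\|_1/\sqrt k$. Thus
\[
|x'Hx|\le\frac\kappa8\Bigl(\|x\|+\frac2{\sqrt k}\Bigr)^2\le\frac14x'Vx+\frac1k,
\]
which gives \eqref{eq:curv}.

\emph{Step 3: optimality.} The first-order conditions for $\omega^0$ and $\omega^*$ are
\[
d'\bigl[(\bL+Z)'(y-(\bL+Z)\omega^0)-\zeta^2\omega^0\bigr]\ge0,\qquad d'\bigl[-\bL'e^*+(V+\zeta^2I)\omega^*\bigr]\ge0 .
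\]
Adding them gives
\[
\|(\bL+Z)d\|^2+\zeta^2\|d\|^2\le(\bL d)'(z_1-Z\omega^*)+d'\bigl[Z'(e^*+z_1)-H\omega^*\bigr].
\]
Since $\|d\|_1\le2$, \eqref{eq:conc} bounds both $|(\bL d)'Zd|$ and $|(\bL d)'(z_1-Z\omega^*)|$ by a constant times $\sqrt{u/n}\,\|d\|_{\bar Q}$. Using \eqref{eq:conc}, \eqref{eq:entry} and \eqref{eq:curv} for the other terms, we obtain
\[
\|d\|_{\bar Q}^2\lesssim u/n+(1+e)\sqrt{u/n}\,\|d\|_1 .
\]
Substituting $\|d\|_1\le2$ gives $\|d\|_{\bar Q}\lesssim\sqrt u(1+e)n^{-1/4}$. Substituting $\|d\|_1\le\sqrt{N/\kappa}\,\|d\|_{\bar Q}$ gives $\|d\|_{\bar Q}\lesssim\sqrt u(1+e)\sqrt{N/n}$.
\end{proof}

\subsubsection{A monotonicity inequality}

\begin{lemma}[Change of design]\label{lem:mono}
For $k\in\{0,1\}$, let $\omega^k$ minimize $\|y-X^k\omega\|^2+\zeta^2\|\omega\|^2$ over $\Delta$, and let $r^k=y-X^k\omega^k$. With $B=X^1-X^0$,
\[
-(r^1)'B(\omega^1-\omega^0)\le\tfrac14\|B\omega^1\|^2 .
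\]
\end{lemma}

\begin{proof}
Put $x=\omega^1-\omega^0$. Adding the two first-order conditions gives $(r^1)'X^1x-(r^0)'X^0x\ge\zeta^2\|x\|^2\ge0$. Also $r^1-r^0=-B\omega^1-X^0x$. Therefore
\[
0\le(r^1)'Bx-(B\omega^1)'X^0x-\|X^0x\|^2\le(r^1)'Bx+\tfrac14\|B\omega^1\|^2 .\qedhere
\]
\end{proof}

\subsubsection{Decoupling the forecast residuals}

Put $\epsilon=1/(\psi\sqrt n)=\max\{N^{-1/2},n^{-1/4}\}\le1$. Considering the cases $N\le\sqrt n$ and $N>\sqrt n$ separately shows that
\begin{equation}\label{eq:l1}
\epsilon\|\hat d\|_1\le\max\{\|\hat d\|,\,2\psi\}.
\end{equation}

\begin{lemma}[Decoupling]\label{lem:dec}
If $s>0$, it is likely that $|c'\hat d|\lesssim\sqrt{\chi u}\,(\eta+\bar d)$.
\end{lemma}

\begin{proof}
It is likely that $|c'\hat d|\le2\|c\|_\infty\lesssim\sqrt u$. We may therefore assume that $\sqrt\chi(\eta+\bar d)\le m_0$ for a small constant $m_0\le1$. Since $\psi\ge n^{-1/2}$, we have $\bar d\ge\sqrt{u/n}$, and so $\chi u/n\le m_0^2$. It suffices to bound $c'\hat d$ from above, because the same argument applies to $-c$.

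\emph{Step 1: a proxy for the residual.} Take an $n^{-1/2}$-net of the ball of radius $\bar d\le1$ in the range of $\bL$. It can be chosen with at most $(1+2\sqrt n)^{r_L}\le e^u$ points. Fix a point $x$ of the net and define
\[
v=z_1+e^*-x,\qquad\tau_j^2=v'\Sigma_jv,\qquad\gamma_j=a_j'v/\tau_j .
\]
The covariance of $\Sigma^{1/2}z_1$ has trace at least $\kappa/(\chi n)$ and norm at most $n^{-2}$. By Anderson's inequality and \eqref{eq:LM}, $v'\Sigma v\ge\kappa/(2\chi n)$ except with probability $\exp\{-\kappa n/(16\chi)\}$. For small $m_0$, it is thus likely that
\[
\min_j\tau_j\ge\underline\tau:=\kappa/\sqrt{2\chi n}.
\]
It is also likely that $\max_j|a_j'z_1|\lesssim\sqrt u/n$. In addition, $|a_j'e^*|\le\eta/\sqrt n$ and $|a_j'x|\le\bar d/\sqrt n$. Hence
\begin{equation}\label{eq:gamma}
\max_j|\gamma_j|\lesssim\sqrt\chi\,(\eta+\bar d),
\end{equation}
and $\gamma_j^2\le\kappa/2$ if $m_0$ is small enough. These events depend only on $z_1$. We condition on a value of $z_1$ for which they hold.

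\emph{Step 2: the tilt.} The variable $g_j=v'z_j/\tau_j$ is standard normal, and $\Cov(c_j,g_j)=\gamma_j$. Put $\beta=\epsilon\underline\tau/2$. The function
\[
t\longmapsto\frac{t\,\tau_j}{\Var c_j-\gamma_j^2+t^2}
\]
is continuous, is zero at $t=0$, and is at least $\beta$ at $t=\epsilon$. Let $t_j\in(0,\epsilon]$ be the first point at which it equals $\beta$. Define
\begin{equation}\label{eq:tilt}
\xi_j=c_j-(\gamma_j+t_j)g_j,\qquad b_j=\frac{\Cov(z_j,\xi_j)}{\Var\xi_j},\qquad z_j^0=z_j-b_j\xi_j .
\end{equation}
Then $\Var\xi_j=\Var c_j-\gamma_j^2+t_j^2\in[\kappa/2,2]$ and $\Cov(g_j,\xi_j)=-t_j$. It follows that
\begin{equation}\label{eq:beta}
b_j'v=-\beta\qquad\text{for every donor }j .
\end{equation}

By Gaussian regression, the matrix $Z^0$ with columns $z_j^0$ is independent of $\xi$. The covariance of $z_j^0$ is $\Sigma_j-\Var(\xi_j)b_jb_j'\succeq0$, so $\Var(\xi_j)\|b_j\|^2\le1/n$. Lemma~\ref{lem:loc} therefore applies to $Z^0$; for the excluded values of $z_1$, set $Z^0=Z$. Let $\omega^0$ be the resulting weights and put $d^0=\omega^0-\omega^*$. As $d^0$ is independent of $\xi$, it is likely that
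\begin{equation}\label{eq:good}
|\xi'd^0|\lesssim\sqrt u\,\bar d,\qquad\|\xi\|_\infty+\|g\|_\infty\lesssim\sqrt u,\qquad\max_{j,l}|b_j'z_l|\lesssim\sqrt u/n ,
\end{equation}
where $j$ and $l$ range over donors.

\emph{Step 3: comparison.} It is likely that the conclusions of Steps 1 and 2 hold at every point of the net, and that $\|\hat d\|_{\bar Q}\le\bar d$. On this event, choose the point $x$ with $\|\bL\hat d-x\|\le n^{-1/2}$. The fitted residual is
\[
\hat r=y-(\bL+Z)\hat\omega=v+(x-\bL\hat d)-Z\hat\omega .
\]
By \eqref{eq:beta}, \eqref{eq:good} and $\|b_j\|\lesssim n^{-1/2}$, we have $|b_j'\hat r+\beta|\lesssim\sqrt u/n$ for every $j$. Lemma~\ref{lem:mono}, with $X^1=\bL+Z$ and $X^0=\bL+Z^0$, gives
\[
-\sum_j(b_j'\hat r)\,\xi_j(\hat\omega_j-\omega_j^0)\le\frac14\Bigl\|\sum_jb_j\xi_j\hat\omega_j\Bigr\|^2\lesssim\frac un .
\]
Replacing each $-b_j'\hat r$ by $\beta$ changes the left side by at most a constant times $u/n$. Thus
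\begin{equation}\label{eq:key}
\xi'(\hat\omega-\omega^0)\lesssim\frac{u}{n\beta}\asymp\sqrt\chi\,u\psi\le\sqrt{\chi u}\,\bar d .
\end{equation}
Finally,
\begin{equation}\label{eq:three}
c'\hat d=\xi'd^0+\xi'(\hat\omega-\omega^0)+\sum_j(\gamma_j+t_j)g_j\hat d_j .
\end{equation}
The first two terms are bounded above by \eqref{eq:good} and \eqref{eq:key}. The third is at most $\|g\|_\infty(2\max_j|\gamma_j|+\epsilon\|\hat d\|_1)$. By \eqref{eq:gamma} and \eqref{eq:l1}, this is $\lesssim\sqrt{\chi u}(\eta+\bar d)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

We return to the original units, in which $\sigma\bar d=M_1\sqrt u\,\bar A_3$. Part (i) is Lemma~\ref{lem:loc} with $Z^0=Z$. For part (ii), write
\[
A^*-A=c_\rho(L_0)'\hat d+s\,c'\hat d .
\]
The first term is at most $\cP^L\|\hat d\|_{\bar Q}$ in absolute value. The second is absent if $s=0$ and is otherwise bounded by Lemma~\ref{lem:dec}.

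The Gaussian variable $A^*$ has mean at most $\cP^L\bar A_1$ in absolute value, and standard deviation at most $s\bar A_1/(\sigma\sqrt\kappa)$. So it is likely that $|A^*|\lesssim\sqrt u\,\bar\cP\bar A_1$, which gives (iii). A union bound over $\cM$ completes (i)--(iii), because $|\cM|\le e^u$ and $e^{-u}\le p$.

The inequality $\bar A_2\le e_\rho$ is \eqref{eq:eta}. For \eqref{eq:A1} we argue as in Lemma~A2 of Liu and Xu (2026). With $d=\oo-\omega^*$, the first-order conditions for $\oo$ and $\omega^*$ add up to
\[
\|d\|_{\bar Q}^2\le d'\bigl[-T_0^{-1}L_{0,\pre}'(W-P_\perp)e^L+\sigma^2V\oo\bigr].
\]
Apply Cauchy--Schwarz. Since $\bar Q\succeq\sigma^2V$ and $V\preceq I$, we have $\|\sigma^2V\oo\|_{\bar Q^{-1}}\le\sigma\|\oo\|$. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}

We use the normalized units again. The fixed effects cancel on $\Delta$, so we may take $\bL=0$ and $e^*=0$. Then $\oo=\omega^*=\1/N$ and $A=-s\,c'\hat d$. Constants may now depend on the bounds for $\chi$ and $\zeta$. Inequalities between random quantities hold with probability tending to one.

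\emph{Step 1: a one-sided approximation.} Use the construction \eqref{eq:tilt} with $v=z_1$ and the common tilt $t_j=t:=\epsilon/\log^2N$. The donors are identically distributed, so $\tau$, $\gamma$ and $b$ do not depend on $j$. The variable $\tau^2$ has mean $1/(\chi n)$ and variance at most $2/n^3$. Hence $\tau\asymp n^{-1/2}$ and $\gamma=O_p(n^{-1/2})$. Also $t\to0$ and $t/\sqrt{\log N/n}\to\infty$. Thus $\Var\xi_j\to1$ in probability and $-b'v\asymp t/\sqrt n$.

Let $r^0=v-Z^0\omega^0$. Since $\max_j|b'z_j^0|=O_p(\sqrt{\log N}/n)$, we have $-b'r^0\asymp t/\sqrt n$. Lemma~\ref{lem:mono}, with the two designs exchanged, gives
\[
-(b'r^0)\,\xi'(\hat\omega-\omega^0)\le\tfrac14\|b\|^2(\xi'\omega^0)^2 .
\]
Lemma~\ref{lem:loc} with $u=\log N$ shows that $\|d^0\|$ and $\|\hat d\|$ are $O_p(\psi\sqrt{\log N})$. By independence, $(\xi'\omega^0)^2=O_p(1/N+\psi^2\log N)$. As $1/(t\sqrt n)=\psi\log^2N$,
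\[
\xi'(\hat\omega-\omega^0)\le\psi\log^2N\cdot O_p(1/N+\psi^2\log N)=O_p(\psi/\log N).
\]
By \eqref{eq:l1}, the last term of \eqref{eq:three} is $O_p(t\sqrt{\log N}\,\|\hat d\|_1)=O_p(\psi/\log N)$. Since $\underline\psi\ge\psi/\log^{1/4}N$, we conclude that
\begin{equation}\label{eq:oneside}
c'\hat d\le\xi'd^0+o_p(\underline\psi).
\end{equation}

\emph{Step 2: the weights move.} We show that $\|d^0\|\ge m\underline\psi$ for a constant $m>0$. Condition on $v$. The variance of $v'z_j^0$ is $\tau_0^2=\tau^2(1-t^2/\Var\xi_j)\asymp1/n$. The variables $f_j=v'z_j^0/\tau_0$ are independent standard normals, and $\omega^0$ minimizes
\[
J(\omega)=-2\tau_0f'\omega+\|Z^0\omega\|^2+\zeta^2\|\omega\|^2 .
\]
Regress $z_j^0$ on $f_j$. The coefficient vector has squared norm at most $1/n$, and the residuals are independent of $f$. By \eqref{eq:LM}, any one vector $x$ chosen as a function of $f$ satisfies
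\begin{equation}\label{eq:test}
\|Z^0x\|^2+\zeta^2\|x\|^2\lesssim(f'x)^2/n+\|x\|^2 .
\end{equation}
Put $k=M_2\sqrt{n\log N}$. We choose the constants $M_2$ and then $M_3\ge7$ below.

Suppose first that $N\ge M_3k$. Define $\lambda$ by $N\Pr(f_j>\lambda)=k$, so that $1\le\lambda\le\sqrt{2\log N}$. Direct integration gives $\mathbb E(f_j-\lambda)_+^i\asymp(k/N)\lambda^{-i}$ for $i=1,2,4$, with absolute constants. Let $I=\{j:f_j>\lambda\}$. Chebyshev's inequality gives
\[
|I|\asymp k,\qquad\sum_j(f_j-\lambda)_+\asymp k/\lambda,\qquad\sum_j(f_j-\lambda)_+^2\asymp k/\lambda^2 .
\]
Let $\bar\omega$ be uniform on $I$. Then $f'\bar\omega-\lambda\asymp1/\lambda$. By \eqref{eq:test}, the quadratic part of $J(\bar\omega)$ is $\lesssim\log N/n+1/k\lesssim1/k$. From $J(\omega^0)\le J(\bar\omega)$ we get
\[
f'\bar\omega-f'\omega^0\lesssim\sqrt n/k=1/(M_2\sqrt{\log N}).
\]
For large $M_2$, this implies $f'\omega^0-\lambda\gtrsim1/\lambda$. On the other hand,
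\[
f'\omega^0-\lambda\le\|(f-\lambda)_+\|\,\|\omega^0\|\lesssim\sqrt k\,\|\omega^0\|/\lambda .
\]
So $\|\omega^0\|^2\gtrsim1/k$. For large $M_3$, it follows that $\|d^0\|^2=\|\omega^0\|^2-1/N\gtrsim1/k\gtrsim\underline\psi^2$.

Suppose next that $N<M_3k$, so that eventually $N\le n$. Let $\bar z=Z^0\omega^*$ and $\phi=\tau_0f-(Z^0-\bar z\1')'\bar z$. For $\1'd=0$,
\[
J(\omega^*+d)-J(\omega^*)=-2\phi'd+\|Z^0d\|^2+\zeta^2\|d\|^2 .
\]
The centered matrix $Z^0-\bar z\1'$ is independent of $\bar z$, so $\mathbb E\|\phi-\tau_0f\|^2\le1/n$. Hence $\|\phi\|\lesssim\sqrt{N/n}$. Let $x_j=1$ for the $\lfloor N/2\rfloor$ largest $f_j$, let $x_j=-1$ for the $\lfloor N/2\rfloor$ smallest, and let $x_j=0$ otherwise. Then $f'x/N\to\sqrt{2/\pi}$ in probability. So $\phi'x\gtrsim N/\sqrt n$, and the right side of \eqref{eq:test} is $\lesssim N$.

Take $\varrho=\min\{1/N,m_1/\sqrt n\}$ with a small constant $m_1$. Then $\omega^*+\varrho x\in\Delta$, and
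\[
2\|\phi\|\,\|d^0\|\ge J(\omega^*)-J(\omega^0)\ge J(\omega^*)-J(\omega^*+\varrho x)\gtrsim\varrho N/\sqrt n .
\]
Thus $\|d^0\|\gtrsim\varrho\sqrt N\asymp\min\{N^{-1/2},\sqrt{N/n}\}\gtrsim\underline\psi$.

\emph{Step 3: conclusion.} Given $v$ and $Z^0$, the variable $\xi'd^0$ is centered Gaussian with variance $(1+o_p(1))\|d^0\|^2$. Let $\Phi$ be the standard normal distribution function. By \eqref{eq:oneside} and Step~2, for each $a>0$,
\[
\liminf\Pr(c'\hat d\le-a\underline\psi)\ge\Phi(-2a/m).
\]
Repeating the construction for $-c$ gives the same bound for the event $c'\hat d\ge a\underline\psi$. The two events are disjoint, so $\limsup\Pr(|c'\hat d|<a\underline\psi)\le1-2\Phi(-2a/m)$. This tends to zero as $a\downarrow0$. \qed

\subsection{Proofs for Section~\ref{sec:trends}}

\subsubsection{Proof of Proposition~\ref{prop:orders}}

Write $\ell=\ell_\rho$, and note that $1-\rho\le\ell^{-2q}$.

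\emph{Step 1: the spectrum.} A demeaned standard random walk has covariance $K_1^+$, the pseudoinverse of $K_1$. So $T_0\Sigma_\rho$ has the same eigenvalues as $(K_1^+)^{1/2}W_\rho(K_1^+)^{1/2}$. The positive eigenvalues of $K_1$ are
\[
\mu_k=4\sin^2\frac{\pi k}{2T_0}\in\Bigl[\frac{4k^2}{T_0^2},\frac{\pi^2k^2}{T_0^2}\Bigr],\qquad1\le k<T_0 .
\]
Let $\widetilde W=w_\rho(K_1^q)$, which equals $W_\rho$ when $q=1$. The rows of $-D_2$ are the interior rows of $K_1$, so $K_1^2-K_2$ is positive semidefinite with rank at most two. For $0<\rho<1$,
\[
w_\rho(K)=\rho^{-1}\Bigl[I-\bigl(I+\tfrac\rho{1-\rho}K\bigr)^{-1}\Bigr].
\]
Hence $\widetilde W-W_\rho$ is also positive semidefinite with rank at most two. This extends to $\rho\in\{0,1\}$ by continuity.

The positive eigenvalues of $(K_1^+)^{1/2}\widetilde W(K_1^+)^{1/2}$ are
\[
\lambda_k=\frac{\mu_k^{q-1}}{1-\rho+\rho\mu_k^q}.
\]
The denominator is at least $\max\{1-\rho,\mu_k^q\}/16$. Therefore $\lambda_k\le16\min\{\ell^2,T_0^2/k^2\}$, and in particular
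\begin{equation}\label{eq:WK}
W_\rho\preceq16\ell^2K_1 .
\end{equation}
If $T_0/(4\ell)\le k\le\min\{4T_0/\ell,T_0-1\}$, then $\mu_k\asymp\ell^{-2}$ and $\lambda_k\gtrsim\ell^2$. Since $T_0\ge8$, there are at least $2+3T_0/(8\ell)$ such $k$. By eigenvalue interlacing, at least $3T_0/(8\ell)$ eigenvalues of $T_0\Sigma_\rho$ are $\gtrsim\ell^2$. Combining the upper and lower bounds gives
\[
\|\Sigma_\rho\|\asymp\ell^2/T_0,\qquad\tr\Sigma_\rho\asymp\ell,\qquad\tr\Sigma_\rho^2\asymp\ell^3/T_0 .
\]
This proves the claims for $\sigma_\rho$, $n_\rho$ and $\chi_\rho$.

\emph{Step 2: two interpolation inequalities.} For $f\in\mathbb R^{T_0}$,
\begin{equation}\label{eq:interp}
|f_{T_0}|\lesssim\ell^{-1/2}\|f\|+\ell^{1/2}\|D_1f\|,\qquad\|D_1f\|\lesssim\ell^{-1}\|f\|+\ell^{q-1}\|D_qf\| .
\end{equation}
For the first, average $|f_{T_0}|\le|f_t|+\sqrt\ell\,\|D_1f\|$ over the last $\lceil\ell\rceil$ periods. The second is trivial for $q=1$. For $q=2$, let $k=\max\{1,\lfloor\ell/2\rfloor\}$, and choose a window $I_t$ of $2k$ consecutive periods containing $t$ and $t+1$. For $i$ in the first half of $I_t$, the quotient $(f_{i+k}-f_i)/k$ is an average of increments within the window. Any two such increments differ by at most $\sum_{I_t}|D_2f|$. Averaging over $i$ gives
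\[
|f_{t+1}-f_t|\le k^{-2}\sum_{I_t}|f|+\sum_{I_t}|D_2f| .
\]
Now square, apply Cauchy--Schwarz, and sum over $t$. Each period lies in at most $4k$ of the windows.

\emph{Step 3: upper bound on $s_\rho$.} Since $c_\rho$ is linear and vanishes on constants,
\[
s_\rho=\sup\{|c_\rho(x)|:\|D_1x\|\le1\}.
\]
Take such a path $x$ and put $E=S_\rho x_\pre$. The spectral formulas give $(I-S_\rho)^2\preceq W_\rho$ and $S_\rho K_qS_\rho\preceq(1-\rho)W_\rho$. By \eqref{eq:WK},
\[
\|x_\pre-E\|\le4\ell,\qquad\|D_qE\|\le4\ell^{1-q}.
\]
Let $\bar x$ be the projection of $x_\pre$ onto the eigenvectors of $K_1$ with eigenvalue at most $\ell^{-2}$. Then $\|x_\pre-\bar x\|\le\ell$ and $\|D_1\bar x\|\le1$. Also $\|D_q\bar x\|\le\ell^{1-q}$, because $K_q\preceq K_1^q$. The second inequality in \eqref{eq:interp}, applied to $E-\bar x$, gives $\|D_1E\|\lesssim1$. The first, applied to $x_\pre-E$, gives $|x_{T_0}-E_{T_0}|\lesssim\sqrt\ell$. Therefore
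\[
|c_\rho(x)|\le\sqrt h+|x_{T_0}-E_{T_0}|+\Gamma\|D_1E\|\lesssim\sqrt\ell .
\]

\emph{Step 4: lower bound on $s_\rho$.} A unit step just after $T_0$ shows that $s_\rho\ge1$, so we may assume that $\ell$ is large. Let $k=\lfloor m\ell\rfloor\ge1$ for a small constant $m$. Take $x_t=(t-T_0+k)_+/\sqrt k$ for $t\le T_0$, and keep $x$ constant afterwards. Then $\|D_1x\|=1$, $x_{T_0+h}=\sqrt k$ and $\|x_\pre\|\le k$.

For $E=S_\rho x_\pre$ we have $\|E\|\le k$ and $\|D_qE\|\le4k\ell^{-q}$. By \eqref{eq:interp}, $\|D_1E\|\lesssim k/\ell$ and $|E_{T_0}|\lesssim k/\sqrt\ell$. Hence $|(GE)_h|\lesssim k/\sqrt\ell$. For small $m$, this gives $c_\rho(x)\ge\sqrt k/2\gtrsim\sqrt\ell$. \qed

\subsubsection{Proof of Theorem~\ref{thm:phase}}

Write $N=N_0$. By Proposition~\ref{prop:orders}, $\sigma^2\asymp s^2\asymp\ell\asymp T_0^\theta$, $n\asymp T_0^{1-\theta}\to\infty$ and $\chi\asymp1$. Thus $U\asymp\sqrt\ell\,(N^{-1/2}+n^{-1/4})$. The rank of $L_{0,\pre}$ is bounded. We apply Theorem~\ref{thm:main} conditionally on the factors, with $p=1/T_0$, so that $u\asymp\log T_0$.

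\emph{Part (i).} Let $F$ have the factor paths as columns. The matrix $F_\pre'WF_\pre/(T_0\sigma^2)$ has diagonal mean, with diagonal entries in $[\kappa,1]$. Each of its entries has variance at most $2/n$. So its smallest eigenvalue exceeds $\kappa/2$ with probability tending to one. For $\1'x=0$, put $\lambda=\sum_jx_j\Lambda_j$. Then
\[
c_\rho(L_0)'x=c_\rho(F)'\lambda,\qquad\|x\|_{\bar Q}^2\ge T_0^{-1}\|F_\pre\lambda\|_W^2\ge\kappa\sigma^2\|\lambda\|^2/2 .
\]
As $\|c_\rho(F)\|=O_p(s)$, we obtain $\bar\cP=O_p(1)$.

At $\omega^\dagger$ the signal mismatch is constant over time, so both $W$ and $P_\perp$ annihilate it. Compare the oracle criterion and the expected HSC criterion with their values at $\omega^\dagger$, and use $W\preceq16P_\perp$. For each $\omega\in\{\oo,\omega^*,\omega^\dagger\}$, this gives
\[
T_0^{-1}\|L_{1,\pre}-L_{0,\pre}\omega\|_W^2+(\sigma^2+\zeta^2)\|\omega\|^2\lesssim\ell/N .
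\]
Hence $\bar A_1$, $\bar A_2$, $e_\rho$ and $\|\omega^\dagger-\omega^*\|_{\bar Q}$ are all $\lesssim\sqrt{\ell/N}$, and $\bar A_3\lesssim\sqrt\ell\,n^{-1/4}$. Theorem~\ref{thm:main}(iii) yields $A=O_p(U\log T_0)$.

Since $c_\rho(L_1)=c_\rho(L_0)'\omega^\dagger$, the full prediction error equals
\[
c_\rho(\cR_1)-c_\rho(\cR_0)'\omega^\dagger+c_\rho(X)'(\omega^\dagger-\omega^*)+(A-A^*).
\]
Given the factors, the two middle terms are Gaussian, and they are $O_p(\sqrt{\ell/N})$. The last term is $O_p(U\log T_0)$ by Theorem~\ref{thm:main}(ii).

\emph{Part (ii).} Let all idiosyncratic paths be standard random walks. If $\nu\ge(1-\theta)/2$, then $N\gtrsim\sqrt n$ and $U\asymp\sqrt\ell\,n^{-1/4}$. Set all loadings to zero and apply Theorem~\ref{thm:lower}.

If $\nu<(1-\theta)/2$, then $U\asymp\sqrt{\ell/N}$ and $N\log T_0/\sqrt n\to0$. Take a single factor $F$, also a standard random walk. Let the donor loadings form a unit vector $x$ with $\1'x=0$, whose nonzero entries have equal absolute value, and which has at most one zero entry. Put $\Lambda_1=1/(2\sqrt N)$. The design is balanced, with $\omega^\dagger=\1/N+\Lambda_1x$.

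Up to additive constants, the oracle criterion and the expected HSC criterion both have the form $f(\Lambda_1-x'\omega)^2+\lambda\|\omega\|^2$. The minimizer over $\Delta$ is
\[
\frac{\1}N+\frac f{f+\lambda}\Lambda_1x .
\]
For the oracle, $\lambda=\zeta^2$ and $f=\|P_\perp F_\pre\|^2/T_0$. This $f$ tends to infinity in probability, since $\|\Sigma_\rho\|\asymp T_0$ at $\rho=1$. For $\omega^*$, we have $\lambda=\sigma^2+\zeta^2$ and $f=\|F_\pre\|_W^2/T_0=\sigma^2(1+o_p(1))$. Therefore
\[
\|\oo-\omega^*\|\ge(1/2-o_p(1))\Lambda_1 .
\]
Given $F$, the variable $A^*$ is Gaussian with standard deviation $s\|\oo-\omega^*\|$. Its density is thus at most a constant times $1/U$ with probability tending to one, and so $U/|A^*|=O_p(1)$.

It remains to bound $A-A^*$. In normalized units, $e^*$ is the filtered factor $z_F$ times a scalar of size at most $\Lambda_1$. The vectors $a_j$ are all equal, and $a_j'z_F=O_p(1/n)$. So $\bar A_2=O_p(\sqrt{\ell/(Nn)})$. Also $\bar A_3\lesssim\sqrt{\ell N/n}$. Theorem~\ref{thm:main}(ii) gives $A-A^*=O_p(\sqrt{\ell N/n}\,\log T_0)=o_p(U)$.

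\emph{Part (iii).} Condition on the factors. The vector $z_1-Z\oo$ has a covariance matrix with trace in $[\kappa,2]$ and norm at most $2/n$. By \eqref{eq:LM}, $A_3^2=\sigma^2\|z_1-Z\oo\|^2\ge\kappa\sigma^2/2$ with probability tending to one.

Likewise $\tr Z'Z\le2N$ with probability tending to one. On that event, at least $N/2$ eigenvalues of $Z'Z$ are at most $4$. Intersect the span of their eigenvectors with the kernel of $\bL$. This shows that at least $N/2-r_L$ eigenvalues of $Q_\rho$ are at most $4\sigma^2+\zeta^2$.

Now condition also on all noise before period $T_0+h$, which fixes $Q_\rho$. The coordinates of $c_\rho(X)$ are independent Gaussians with variance at least $\kappa$. By Anderson's inequality, $\|c_\rho(X)\|_{Q_\rho^{-1}}^2$ stochastically dominates $\kappa/(4\sigma^2+\zeta^2)$ times a chi-squared variable with at least $N/2-r_L$ degrees of freedom. Hence $\cP_\rho\gtrsim\sqrt N/\sigma$ and $\cP_\rho A_3\gtrsim\sqrt N$, with probability tending to one. \qed

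\end{document}
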